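# A Two-Way Scheme for Privacy-Preserving Classification and the Limits of One-Way Randomization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much each data provider must disclose so that a data miner can estimate the class probabilities of all conjunctions of $n$ binary attributes. Records are independent samples from an arbitrary distribution, and each provider discloses at most $k=n/R$ bits. For a fixed small error, we show that every one-way scheme needs $\exp(\Omega(\min\{R,\sqrt n\}))$ providers. This is tight up to the constant in the exponent and a factor $n$. We then give a scheme in which the miner guides the providers. It needs only polynomially many providers when $2\le R\le\exp((\ln n)^{1/6})$, whereas one-way schemes with polynomially many providers stop at $R=O(\log n)$. For every $\beta>0$, it needs $n^{O(R^\beta)}$ providers when $R$ is a sufficiently small power of $n$. The disclosure limit holds against a malicious miner. The bounds are asymptotic, and the guided scheme is not computationally efficient.

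## Categories and Subject Descriptors

H.2.8 [**Database Management**]: Database Applications

## General Terms

Security, Theory

## Keywords

Privacy-preserving classification, marginals, disclosure, interaction

## 1. INTRODUCTION

This paper concerns classification in a system with one data miner and $m$ data providers. Each provider holds a tuple $t\in\{0,1\}^n$ and a class label, $C_0$ or $C_1$. For a conjunction $c$ of attribute values, call
$$\Delta(c)=P(C_0,c)-P(C_1,c)$$
its *class gap*. These numbers determine the accuracy of rules and decision trees. For example, the accuracy of a tree is $\frac12+\frac12\sum_c\pm\Delta(c)$, summed over its leaves.

Zhang, Wang and Zhao [23] proposed that the miner send *perturbation guidance*, computed from earlier reports, so that later providers disclose only what is necessary. They measure accuracy by the largest error $l_{\rm e}$ in a class gap, over conjunctions of all sizes. Their main theorem states that $l_{\rm e}\le 2\mu\sigma_1/m$ for large $m$. Here $\mu$ is a spectral cutoff, and $\sigma_1$ is the top eigenvalue of a matrix of pairwise counts. Both the error and the disclosure thus depend on the spectrum of the data.

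We keep their architecture and error measure, count disclosure in bits, and obtain guarantees for every distribution. Write $R=n/k$, where $k$ is the disclosure level.

- **A guided scheme.** Fix the error $\alpha$, and let $R=n^\delta\ge2$ with $\delta\le10^{-5}$. Our scheme achieves $l_{\rm e}\le\alpha$ with at most $n^{CR^{C\delta^{1/5}}}$ providers, where $C=C(\alpha)$ (Theorem 5.1). This is polynomial in $n$ whenever $R\le\exp((\ln n)^{1/6})$.
- **Protection against the miner.** Whatever guidance is sent, a report has fewer than $k$ bits and is $(k\ln2)$-locally differentially private (Theorem 5.6).
- **The limit of one-way schemes.** For $1\le k\le n$ and $2^{-n}\le\alpha\le1/100$, put $\Phi=\min\{R\ln(1/\alpha),\sqrt{n\ln(1/\alpha)}\}$. Every one-way scheme needs $e^{\Omega(\Phi)}$ providers, and $ne^{O(\Phi)}$ suffice (Theorem 6.1).

For fixed error, the best earlier bound we know is the smaller of $ne^{O(R)}$ and $\exp(\tilde O(n^{1/3}))$; see Section 2. When $R=n^{o(1)}$, our scheme replaces $e^{O(R)}$ by $n^{O(R^{o(1)})}$. Theorem 6.1 shows that no one-way scheme can remove the exponential dependence on $R$. We do not improve the known two-way bound at constant $k$.

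Section 2 reviews earlier approaches. Sections 3 and 4 describe the scheme and its components, and Section 5 analyzes them. Section 6 compares the scheme with one-way randomization. Section 7 discusses computation, and Section 8 concludes.

## 2. EARLIER APPROACHES AND THEIR PROBLEMS

### 2.1 Overview

In the randomization approach [1], providers perturb their records without feedback. For constant privacy parameters, Edmonds, Nikolov and Ullman [8] characterize one-way schemes by a factorization norm. Polynomial approximation [21] and the lower bound for disjointness [19] then give $\exp(\tilde\Theta(\sqrt n))$ providers for all conjunctions.

With feedback, locally private schemes can simulate statistical queries [15], and releasing conjunctions reduces to agnostic learning [12]. The learner of Diakonikolas, Kane and Ren [7] therefore gives $\exp(\tilde O(n^{1/3}))$ providers.

For larger $k$, each provider can reveal a random $1/R$ fraction of its attributes. Estimation then becomes lossy population recovery [16]. Its sample complexity, $(1/\alpha)^{\Theta(R)}$, was determined by Polyanskiy, Suresh and Wu [17] and by De, O'Donnell and Servedio [6]. The degree–weight tradeoffs in [5] are closely related.

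### 2.2 Problems

The lower bounds of [6, 17] concern specified noise channels. They leave open whether another $k$-bit report does better. The bound obtained from [7] does not decrease as $k$ grows.

The guidance in [23] uses pairwise statistics only, and the proof for conjunctions of three or more attributes is omitted there. If the label is the parity of three uniform attributes, all pairwise class gaps vanish, while the gaps on these three attributes are $\pm1/8$. We do not rely on the bound in [23].

### 2.3 Ideas We Use

Our outer loop is multiplicative weights, as in [12, 13]. Reducing correlations by conditioning on a short message is a known method [2, 9, 18]. Sandwiching approximations appear in [3], and a separation of heavy and light coordinates appears in [7]. Lemma 5.4 is a Bonferroni expansion whose remainder is bounded in the manner of the Erdős–Tetali disjointness lemma [10]. The new steps are a hierarchy of neighborhoods that is stable under the conditioning (Lemma 5.2), and a bound on the expected number of locally first violations (Lemma 5.3).

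Hypercontractivity was used for one-way lower bounds in [11]. Our Lemma 6.2 is related to complex two-point inequalities [22] and to comparisons between noise and erasure [20].

## 3. OUR NEW SCHEME

The records are independent samples from an unknown distribution $P$. Each provider is contacted once. It receives a channel $Q$ with finitely many outputs and returns a report $z\sim Q(\cdot\mid x)$, where $x$ is its record.

DEFINITION 1. *A channel has disclosure level at most $k$ if $\sum_z\max_xQ(z\mid x)\le2^k$. A scheme has level $k$ if all its channels have level at most $k$. It is one-way if all channels are chosen, possibly at random, before any report is seen.*

This is maximal leakage [14]. It covers every $k$-bit report. It also covers every $(k\ln2)$-locally differentially private report, meaning one with $Q(z\mid x)\le2^kQ(z\mid x')$ for all $z,x,x'$. The level in [23] is instead the dimension of a projection. A limit on average information alone would allow a scheme to expose a few providers completely.

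We treat the label as one more attribute. As in [23], each attribute is encoded by two indicator bits. Records then form a set $\mathcal X\subset\{0,1\}^N$ with $N=2(n+1)$. Every conjunction has the form
$$f_S(x)=\prod_{j\in S}(1-x_j),\qquad S\subseteq[N].$$
We write $P(f)$ for the expectation of $f$ under $P$, and put $\eta=\alpha/20$.

The miner maintains a distribution $\pi$ on $\mathcal X$. From $\pi$ it constructs $M$ maps $\phi_1,\dots,\phi_M:\mathcal X\to\{0,1\}^{k-1}$ (Section 4.1). It also constructs functions $f_S^-\le f_S\le f_S^+$ whose expectations can be estimated through these maps (Lemma 5.5).

**Algorithm 1**

For the data miner:

1. Let $\pi$ be uniform, and put $\gamma=\eta/M$.
2. Construct the maps for $\pi$. Send each provider in a fresh batch an independently and uniformly chosen map.
3. From the reports, compute an estimate $\hat P(F)$ for every $F\in\{f_S^+,f_S^-:S\subseteq[N]\}$.
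4. If $|\hat P(F)-\pi(F)|\le2\eta$ for all these $F$, output the class gaps of $\pi$.
5. Otherwise choose a violating $F$, and let $\sigma$ be the sign of $\hat P(F)-\pi(F)$. Multiply $\pi$ by $\exp(\gamma\sigma F/M)$, normalize, and return to step 2. Give up after $\lceil2(n+1)/\gamma^2\rceil$ batches.

For a data provider:

1. Check that the guidance is a map into $\{0,1\}^{k-1}$.
2. If so, apply it, perturb the result as in Section 4.2, and send the report.

## 4. BASIC COMPONENTS

Fix $0<\alpha<1$. Let $n$ be sufficiently large, and let $k$ be an integer with $2\le R=n/k\le n^{10^{-5}}$. Entropies are in nats. Define
$$Y=\lceil60R/\eta\rceil,\qquad q_s=Y^{24\cdot3^s},\qquad d_s=q_s^4,\qquad \Lambda_0=Y,\qquad \Lambda_s=q_s^7\ \ (s\ge1).$$
Let $r$ be the largest integer with $q_r^{17}\le\sqrt n$. Our assumptions give $r\ge3$. Finally, put
$$K=2^{23}Y^{40(4/5)^r},\qquad h=\lceil20K/\eta\rceil.$$

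### 4.1 Perturbation Guidance

**Cells and views.** The miner removes disjoint *cells* from $\mathcal X$ until the remaining $\pi$-mass is below $\eta$. Let $\pi'$ be $\pi$ conditioned on what remains.

Consider a nonempty set $A$ of remaining records. Consider also sets $L_j^s\subseteq[N]$ of size $d_s$, for $j\in[N]$ and $1\le s\le r$. Put
$$U_j^s=\{j\}\cup L_j^1\cup\dots\cup L_j^s,\qquad 0\le s\le r.$$
The *view* $V_j^s$ is the restriction of $x$ to $U_j^s$. It has at most $2d_s$ bits. The next cell $A$ and its sets $L_j^s$ are chosen to minimize
$$\Psi=\ln\frac1{\pi'(A)}+\sum_{s=0}^r\frac1{\Lambda_s}\sum_jH(V_j^s)+\sum_{s=0}^{r-1}\frac1{\Lambda_sd_{s+1}}\sum_j\sum_{i\in L_j^{s+1}}H(V_j^s\mid V_i^s).\tag{1}$$
The entropies are taken under $\nu=\pi(\cdot\mid A)$. There are finitely many choices, so a minimizer exists.

**Light bits.** In a given cell, bit $j$ is *light* if $\nu(x_j=1)<Y^{-3}$. A record is *overfull* if more than $N/Y^2$ of its light bits equal 1. By Markov's inequality, this has $\nu$-probability at most $1/Y\le\eta$.

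**Affected views.** For $|T|\le h$, let $V_T=(V_j^r)_{j\in T}$. A value $v$ of $V_T$ is *common* if $\nu(V_T=v)\ge e^{-5hd_r}$.

If $v=V_T(x)$ is common, let $\Gamma_T(x)$ be the set of $j$ for which conditioning on $V_T=v$ changes the law of $V_j^r$ by more than $Y^{-5}$ in total variation. Otherwise let $\Gamma_T(x)=\emptyset$. Write $T_a$ for the set of the $a$ largest elements of $T$.

**The maps.** There is one map $\phi_{T,l}$ for each $T\subseteq[N]$ with $|T|\le h$ and each $l\in[N]$. Hence $M\le(N+1)^{h+1}$. If $x$ is in no cell or is overfull, the map returns a special symbol $\perp$. Otherwise it returns:

- the name of the cell;
- all light bits of $x$, and the bit $x_l$;
- $V_T$, and the views $V_j^r$ for $j\in\bigcup_{a\le|T|}\Gamma_{T_a}(x)$.

Section 5.2 verifies that this fits in $k-1$ bits.

### 4.2 Perturbation

Given a map $\phi$, the provider sends $\phi(x)$ with probability $1/2$. Otherwise it sends a uniform string of $k-1$ bits.

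Let $g$ be a function on these strings, with average $\bar g$. For the report $z$, the quantity
$$2g(z)-\bar g\tag{2}$$
has expectation $g(\phi(x))$ and absolute value at most $3\|g\|_\infty$. The same report serves every $g$.

## 5. PERFORMANCE ANALYSIS

We bound the error first and the disclosure second.

### 5.1 Error Analysis

DEFINITION 2. *The degree of error of estimates $\tilde\Delta$ is $l_{\rm e}=\max_c|\Delta(c)-\tilde\Delta(c)|$, over conjunctions of all sizes $1,\dots,n$.*

This is the measure of [23], taken with respect to $P$. With high probability, the gaps of the training set differ from those of $P$ by $O(\sqrt{n/m})$.

THEOREM 5.1. *For every $0<\alpha<1$ there is $C=C(\alpha)$ with the following property. Let $n$ be sufficiently large, and let $k$ be an integer with $R=n/k=n^\delta\ge2$ and $\delta\le10^{-5}$. For every $P$, Algorithm 1 achieves $l_{\rm e}\le\alpha$ with probability at least $2/3$, using*
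$$m\le n^{\,C R^{C\delta^{1/5}}}\tag{3}$$
*providers. In particular, $m$ is polynomial in $n$ if $R\le\exp((\ln n)^{1/6})$.*

The proof uses four lemmas. The first three concern a single cell, with probabilities taken under $\nu$.

LEMMA 5.2. *A minimizer of (1) has the following properties.*

*(i) $\pi'(A)\ge e^{-3N/Y}$.*

*(ii) For every event $E$ with $\nu(E)>0$ and every $s\le r$,*
$$\sum_j\mathrm{KL}\big(\nu(V_j^s\mid E)\,\big\|\,\nu(V_j^s)\big)\le\Lambda_s\ln\frac{e}{\nu(E)}.$$

*(iii) If $s<r$ and $I(V_i^s;V_j^s)>3/q_0$, then $i\in L_j^{s+1}$.*

PROOF. All terms of (1) are nonnegative. Taking $A$ to be everything that remains gives
$$\Psi\le2N/Y+\sum_{s\ge1}4N/q_s^3\le3N/Y.$$
This proves (i).

Let $W$ be any function of $x$. Replace $A$ by $A\cap\{W=w\}$, keep the sets $L_j^s$, and average over $w$ under $\nu$. The first term of (1) increases by $H(W)$. Each $H(V_j^s)$ decreases by $I(V_j^s;W)$, and the conditional entropies do not increase. Minimality gives
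$$\sum_jI(V_j^s;W)\le\Lambda_sH(W).\tag{4}$$
Take $W=1_E$. Then $H(W)\le\nu(E)\ln(e/\nu(E))$, and each information term is at least $\nu(E)$ times the corresponding divergence. This proves (ii).

Taking $W=V_j^s$ in (4) gives
$$\sum_lI(V_l^s;V_j^s)\le2q_s^{11}=2d_{s+1}/q_s.\tag{5}$$
So some $l\in L_j^{s+1}$ has $I(V_l^s;V_j^s)\le2/q_s$. Suppose $i\notin L_j^{s+1}$, and replace $l$ by $i$ in this set. Terms with index below $s$ do not change. The terms with index $s$ decrease by at least
$$\frac{I(V_i^s;V_j^s)-2/q_s}{\Lambda_sd_{s+1}}.$$

For an index $s'>s$, only the view $V_j^{s'}$ changes, and it gains at most one bit. Its entropy and each of its conditional entropies therefore rise by at most 1. A term $H(V_{j'}^{s'}\mid V_j^{s'})$ with $j'\ne j$ rises by at most the old value of $I(V_{j'}^{s'};V_j^{s'})$. By (5), these old values sum to at most $d_{s'+1}$. Thus index $s'$ adds at most $3/\Lambda_{s'}$, and all higher indices together add at most $6q_s^{-21}$.

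Since $\Lambda_sd_{s+1}\le q_s^{19}$, minimality forces
$$I(V_i^s;V_j^s)\le2/q_s+6/q_s^2\le3/q_0.\qquad\square$$

Call $S$ *regular* if it contains no light bit and $\nu(f_S)\ge\eta$. For a regular $S$, apply (ii) with $s=0$ and $E=\{f_S=1\}$. Each $j\in S$ contributes at least $Y^{-3}$, so
$$|S|\le Y^4\ln(e/\eta)\le Y^5.\tag{6}$$

For $j\in S$, define
$$E_j^s=x_j\prod_{i\in S\cap U_j^s,\ i<j}(1-x_i),\qquad e_j^s=\nu(E_j^s).$$
Thus $E_j^s$ indicates that $j$ violates the conjunction and is the first violation in its own view. It is a function of $V_j^s$ and is nonincreasing in $s$. The first violation in $S$ is always counted, so
$$f_S=\prod_{j\in S}(1-E_j^s)\quad\text{for every }s.\tag{7}$$

LEMMA 5.3. *If $S$ is regular, then $\sum_{j\in S}e_j^r\le K/\eta+1$.*

PROOF. For distinct $i,j\in S$, write $i\sim_sj$ if $I(V_i^s;V_j^s)>3/q_0$. Put $\epsilon=2Y^{-12}$. There are two cases.

- If $i\sim_sj$ and $s<r$, then each index lies in the other's next view, by Lemma 5.2(iii). Hence $E_i^{s+1}E_j^{s+1}=0$.
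- If $i\not\sim_sj$, then Pinsker's inequality gives $|\mathrm{Cov}(E_i^s,E_j^s)|\le\epsilon$.

Fix $s\le r-3$. In both cases $\nu(E_i^{s+1}E_j^{s+1})\le e_i^se_j^s+\epsilon$. Using the second case at index $s+1$ as well, we obtain
$$\mathrm{Cov}(E_i^{s+1},E_j^{s+1})\le e_i^se_j^s\,\mathbf 1[i\sim_{s+1}j]+\epsilon.\tag{8}$$

Now fix $i\in S$. If distinct $j,j'$ are both related to $i$ by $\sim_{s+1}$, then both $V_j^{s+2}$ and $V_{j'}^{s+2}$ contain $x_i$. Regularity gives $Y^{-3}\le\nu(x_i=1)\le1-\eta$, so $H(x_i)\ge Y^{-3}>3/q_0$. Hence $j\sim_{s+2}j'$, and $E_j^{s+3}E_{j'}^{s+3}=0$. Therefore
$$\sum_{j:\,j\sim_{s+1}i}e_j^{s+3}\le1.\tag{9}$$

Let $S^*=\{j\in S:e_j^r\ge Y^{-5}\}$. By (6), the other indices contribute at most 1 to the sum in the lemma. Put $K_s=2^{s-r}K$ and
$$B_s=\Big\{j\in S^*:\big(e_j^s/e_j^{s+1}\big)^2\le K_s\,e_j^{s+3}/e_j^r\Big\},\qquad \lambda_s=\sum_{j\in B_s}e_j^r.$$

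*Each $\lambda_s$ is small.* Let $Z=\sum_{j\in B_s}a_jE_j^{s+1}$, where $a_j=e_j^r/e_j^{s+1}$. Its mean is $\lambda_s$, and it vanishes when $f_S=1$. Hence $\mathrm{Var}\,Z\ge\eta\lambda_s^2$. We bound the variance from above in three parts.

First, on $B_s$ we have $e_j^r\le K_se_j^{s+3}\le K_se_j^{s+1}$. So the diagonal contributes at most $\sum_ja_j^2e_j^{s+1}\le K_s\lambda_s$.

Second, on $B_s$ we have $(a_je_j^s)^2\le K_se_j^re_j^{s+3}$. So
$$a_ia_je_i^se_j^s\le\tfrac12K_s\big(e_i^re_j^{s+3}+e_j^re_i^{s+3}\big).$$
By (9), the first term of (8) contributes at most $K_s\lambda_s$.

Third, $a_j\le1\le Y^5e_j^r$. So the term $\epsilon$ contributes at most $\epsilon Y^{10}\lambda_s^2\le\eta\lambda_s^2/2$.

It follows that $\lambda_s\le4K_s/\eta$, and so $\sum_{s=0}^{r-3}\lambda_s\le K/\eta$.

*The sets $B_s$ cover $S^*$.* Suppose that $j\in S^*$ lies in none of them. Put $\kappa=\log_2K\ge23$ and $\xi=5/4$, and define
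$$v_l=\log_2\big(Ke_j^{r-l}/e_j^r\big),\qquad 0\le l\le r.$$
Then $v_l\ge\kappa$, and for $l\ge3$,
$$v_l>v_{l-1}+(v_{l-3}-l)/2.$$
We claim that $v_l\ge\kappa\xi^{l-2}$. This holds for $l\le2$. For $l\ge3$, we use $\xi^2+\frac12-\xi^3=\frac7{64}$ and $l\le5\xi^{l-5}$. Induction gives
$$v_l>\kappa\xi^{l-2}+\xi^{l-5}\Big(\frac{7\kappa}{64}-\frac52\Big)\ge\kappa\xi^{l-2}.$$
Since $r\ge3$, we have $\xi^{r-2}-1\ge\xi^r/8$. The choice of $K$ now gives $v_r-\kappa>5\log_2Y$. This says $e_j^0/e_j^r>Y^5$, which is impossible for $j\in S^*$. □

A small expected count does not by itself make inclusion–exclusion converge, because the count may have a heavy tail. The affected views remove this difficulty.

LEMMA 5.4. *Let $S$ be regular. For $T\subseteq S$ with $|T|\le h$, there are $\{0,1\}$-valued functions $w_T$, determined by the views listed for $\phi_{T,l}$, such that*
$$g_S^\pm=\sum_{|T|<h}(-1)^{|T|}w_T\ \pm\sum_{|T|=h}w_T$$
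*satisfy $g_S^-\le f_S\le g_S^+$ at every record and $\nu(g_S^+-g_S^-)\le4\eta$.*

PROOF. Write $E_j=E_j^r$ and $\min\emptyset=\infty$. Put $w_\emptyset=1$. For $j\in S$ with $j<\min T$, put
$$w_{T\cup\{j\}}=w_T\,E_j\prod_{i\in S\cap\Gamma_{T\cup\{j\}}(x),\ i<j}(1-E_i).$$
Let $F_j=\prod_{i\in S,\,i<j}(1-E_i)$. Then $F_\infty=f_S$ by (7), and $F_j=1-\sum_{i\in S,\,i<j}E_iF_i$. Each factor of the displayed product already occurs in $F_j$. Therefore
$$w_TF_{\min T}=w_T-\sum_{j\in S,\ j<\min T}w_{T\cup\{j\}}F_j.$$
Iterating gives
$$f_S=\sum_{|T|<h}(-1)^{|T|}w_T+(-1)^h\sum_{|T|=h}w_TF_{\min T}.$$
This proves the pointwise inequalities.

It remains to show that $\sum_{|T|=h}\nu(w_T)\le2\eta$. Let $T=\{j_1>\dots>j_h\}$. The probability that one of $V_{T_0},\dots,V_{T_{h-1}}$ is not common is at most $h\,2^{2hd_r}e^{-5hd_r}$. By (6), there are at most $Y^{5h}\le e^{hd_r}$ sets $T$. These cases therefore contribute at most $\eta$ in total.

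Suppose instead that all these values are common and $w_T=1$. Then, for each $a\le h$,
$$V_{T_{a-1}}\text{ is common},\qquad j_a\notin\Gamma_{T_{a-1}}(x),\qquad E_{j_a}=1.\tag{10}$$
The second condition holds for $a=1$ because $\Gamma_\emptyset$ is empty. It holds for $a>1$ because otherwise $w_T$ would contain both $E_{j_a}$ and $1-E_{j_a}$.

The value of $V_{T_{a-1}}$ determines the first two conditions in (10), and all conditions with smaller index. Given a value satisfying them, the third condition has probability at most $e_{j_a}^r+Y^{-5}$. So (10) holds for all $a$ with probability at most $\prod_{j\in T}(e_j^r+Y^{-5})$. By (6) and Lemma 5.3, the sum over $T$ is at most
$$\frac{(K/\eta+2)^h}{h!}\le(e/10)^h\le\eta.\qquad\square$$

LEMMA 5.5. *For every $S\subseteq[N]$ there are functions $f_S^\pm$ with $f_S^-\le f_S\le f_S^+$ on $\mathcal X$ and $\pi(f_S^+-f_S^-)\le7\eta$. Each has the form $\sum_{i=1}^Mg_i(\phi_i(x))$ with $|g_i|\le1$.*

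PROOF. On records mapped to $\perp$, put $f_S^-=0$ and $f_S^+=1$. These records have mass at most $2\eta$.

For the other records of a cell, let $S'$ be $S$ without its light bits. If $S'$ is regular, put $f_S^\pm=f_{S\setminus S'}\,g_{S'}^\pm$. The expected difference under $\nu$ is at most $4\eta$.

Otherwise, insert the elements of $S'$ one at a time until regularity fails. This gives a regular $S_0\subset S'$ and an $l\in S'$ with $\nu(f_{S_0\cup\{l\}})<\eta$. Put $f_S^-=0$ and $f_S^+=(1-x_l)g_{S_0}^+$. Then $f_S^+\ge f_{S_0\cup\{l\}}\ge f_S$, and the expected difference is at most $5\eta$.

Every map reports the cell and its light bits. So the term containing $w_T$ is a function of $\phi_{T,l}(x)$, where we take $l=1$ if $S'$ is regular. The value on $\perp$ is assigned to one fixed map. □

PROOF OF THEOREM 5.1. Let $F=\sum_ig_i\circ\phi_i$ be one of the functions in Lemma 5.5. If a provider received $\phi_i$, apply (2) to $Mg_i$. This gives an unbiased estimate of $P(F)$, bounded by $3M$. By Hoeffding's inequality and a union bound, batches of $O(\gamma^{-2}(n+\ln(1/\gamma)))$ providers make all estimates in all rounds accurate to $\eta$, with probability at least $2/3$. Assume this happens.

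If the algorithm stops in step 4, then
$$P(f_S)\le P(f_S^+)\le\pi(f_S^+)+3\eta\le\pi(f_S)+10\eta.$$
The function $f_S^-$ gives the opposite bound. Hence $l_{\rm e}\le20\eta=\alpha$.

In step 5, the function $G=\sigma F/M$ satisfies $|G|\le1$ and $P(G)-\pi(G)\ge\gamma$. By Hoeffding's lemma, the update lowers $\mathrm{KL}(P\|\pi)$ by
$$\gamma P(G)-\ln\pi(e^{\gamma G})\ge\gamma^2/2.$$
This divergence starts at no more than $(n+1)\ln2$. So the algorithm stops in step 4 before giving up, and $m=n^{O(h)}$.

Finally, the maximality of $r$ gives $3^r>\ln n/(2448\ln Y)$. Since $(5/4)^5>3$, we have
$$(4/5)^r\le5(\ln Y/\ln n)^{1/5}.$$
As $R\ge2$, also $\ln Y=O_\alpha(\ln R)$. Thus $h\le C'R^{C'\delta^{1/5}}$ for some $C'=C'(\alpha)$, which proves (3). If $\ln R\le(\ln n)^{1/6}$, then $\delta^{1/5}\ln R\le1$, and the exponent in (3) is bounded. □

### 5.2 Privacy Analysis

THEOREM 5.6. *Under the assumptions of Theorem 5.1, the guidance of Section 4.1 passes the provider's check. For any guidance that passes the check, the report has $k-1$ bits and is $(k\ln2)$-locally differentially private.*

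PROOF. By Lemma 5.2(i), each cell has $\pi$-mass at least $\eta e^{-3N/Y}$. So its name takes at most $5N/Y+\log_2Y+1$ bits.

The light bits of a record that is not overfull contain at most $N/Y^2$ ones. They take at most $2N/Y+1$ bits, since the binary entropy of $p$ is at most $2\sqrt p$ bits.

Lemma 5.2(ii) and Pinsker's inequality give
$$2Y^{-10}|\Gamma_T(x)|\le\Lambda_r(1+5hd_r).$$
Hence $|\Gamma_T(x)|\le hq_r^{12}$, and the views take at most $4h^2q_r^{16}$ bits. Their positions need not be sent, because the cell and $V_T$ determine them. Two more bits encode $x_l$ and $\perp$.

Since $h\le Y^{25}$ and $q_r\ge Y^{648}$, the total is at most
$$7N/Y+q_r^{17}\le k/2+\sqrt n\le k-1.$$

For any map into $\{0,1\}^{k-1}$, every report has probability between $2^{-k}$ and 1 under every record. This gives the privacy claim. □

The guidance is independent of the provider's record, so the mutual information between them and the report is at most $k$ bits. In the measure of [23], the disclosed fraction is at most $(k\ln2)/H(t)$, which is $1/R$ for uniform tuples. This limits the total disclosure. It does not hide every individual attribute.

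## 6. COMPARISON WITH THE RANDOMIZATION APPROACH

We compare our scheme with all one-way schemes at once.

THEOREM 6.1. *There are absolute constants $c_0,C_0'>0$ with the following property. Let $1\le k\le n$ be an integer and $2^{-n}\le\alpha\le1/100$. Put*
$$\ell=\ln(1/\alpha),\qquad\Phi=\min\{n\ell/k,\sqrt{n\ell}\}.$$
*Let $m_1$ be the least number of providers with which a one-way scheme of level $k$ achieves $l_{\rm e}\le\alpha$ with probability $2/3$ for every $P$. Then*
$$e^{c_0\Phi}\le m_1\le n\,e^{C_0'\Phi}.$$
*The lower bound holds even if labels are public. The upper bound is achieved by $(k\ln2)$-locally differentially private reports of at most $k$ bits.*

The lower bound rests on one inequality. For $f:\{0,1\}\to\mathbb C$ and $u\in\mathbb C$, define a function on $\{0,1\}^2$ by
$$(\mathcal A_uf)(0,w)=\mathbb Ef,\qquad(\mathcal A_uf)(1,w)=\mathbb Ef+u(f(w)-\mathbb Ef).$$
All norms below use uniform probability measures.

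LEMMA 6.2. *If $1<p\le2$ and $|u-1|\le(p-1)/200$, then $\|\mathcal A_u^{\otimes n}f\|_p\le\|f\|_p$ for all $f:\{0,1\}^n\to\mathbb C$.*

PROOF. We may apply the operator one coordinate at a time, so it suffices to take $n=1$. If $\mathbb Ef=0$, the claim is $|u|^p\le2$, which holds. Otherwise scale $f$ to have values $1\pm v$, and put
$$\psi(v)=\tfrac12\big(|1+v|^p+|1-v|^p\big)-1.$$
The claim becomes $\psi(uv)\le2\psi(v)$.

Bonami's two-point inequality [4] states that
$$(1+\psi(v))^{2/p}\ge1+(p-1)|v|^2.$$
It extends from real to complex $v$ because the noise operator is positive. By concavity,
$$\psi(v)\ge(p-1)\big((1+|v|^2)^{p/2}-1\big)\ge\frac{p-1}4\min\{|v|^2,|v|^p\}.$$

Points on the segment from $v$ to $uv$ have modulus at most $2|v|$. On the disc of radius $1/2$, the Hessian of $\psi$ has norm at most 4, and $\nabla\psi(0)=0$. So for $|v|\le1/4$, we have $|\nabla\psi|\le8|v|$ on the segment. For $|v|\ge1/4$, we have $|\nabla\psi|\le2(1+2|v|)^{p-1}\le12|v|^{p-1}$ there. In either case,
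$$|\psi(uv)-\psi(v)|\le48|u-1|\min\{|v|^2,|v|^p\}\le\psi(v).\qquad\square$$

PROOF OF THEOREM 6.1. *Lower bound.* All labels will be $C_0$. Let $D=\lfloor10^{-6}\Phi\rfloor$.

Two distributions at total variation distance $3\alpha$ can differ by $3\alpha$ in a class gap. Hence $m_1\ge1/(9\alpha)\ge e^{\ell/2}$. This suffices if $D<\ell$, so assume $D\ge\ell$.

Choose $J\subseteq[n]$ and $w\in\{0,1\}^n$ uniformly. Under $P_\theta$, each attribute $i\in J$ equals $w_i$, flipped independently with probability $\theta/2$. The other attributes are independent and uniform. The conjunction $t_J=w_J$ then has probability $(1-\theta/2)^{|J|}$.

Let $Q$ be a channel of level at most $k$, and write $Q_z=Q(z\mid\cdot)$. The probability of report $z$ under $P_\theta$ is
$$F(\theta)(J,w,z)=(\mathcal A_{1-\theta}^{\otimes n}Q_z)(J,w).$$
This is a polynomial in $\theta$. We use the norm $\|F(\theta)\|=\mathbb E_{J,w}\sum_z|F(\theta)(J,w,z)|$. For complex $\theta$ with $0<|\theta|\le1/200$, take $p=1+200|\theta|$. Lemma 6.2 and Hölder's inequality give
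$$\|F(\theta)\|\le\sum_z\|Q_z\|_p\le\Big(\sum_z\|Q_z\|_1\Big)^{1/p}\Big(\sum_z\|Q_z\|_\infty\Big)^{1-1/p}\le2^{200k|\theta|}.\tag{11}$$

Put $a=8\ell/n$ and $\tau=128D^2/(n\ell)$. Then $a\le\tau\le1/1600$ and $1600k\tau\le D/4$. Let $\theta_0,\dots,\theta_D$ be the extreme points of the degree-$D$ Chebyshev polynomial $\mathcal T_D$, transferred to $[a,a+\tau]$. Let $b_0,\dots,b_D$ be the Lagrange weights for evaluation at 0. They sum to 1 and alternate in sign, so
$$\Sigma:=\sum_j|b_j|=\mathcal T_D(1+2a/\tau)\le e^{2D\sqrt{a/\tau}}=\alpha^{-1/2}.$$
Collecting positive and negative terms gives distributions $P^\pm$, depending on $(J,w)$, with
$$P^+-P^-=\frac2{1+\Sigma}\Big(P_0-\sum_jb_jP_{\theta_j}\Big).$$
If $|J|\ge n/4$, then $(1-\theta_j/2)^{|J|}\le\alpha$ for each $j$. The class gaps of $t_J=w_J$ under $P^+$ and $P^-$ then differ by at least $\sqrt\alpha(1-\sqrt\alpha)>2\alpha$.

On the other hand, the residue theorem gives
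$$F(0)-\sum_jb_jF(\theta_j)=\frac1{2\pi\mathrm i}\oint_{|\theta|=8\tau}\frac{F(\theta)}\theta\prod_j\frac{\theta_j}{\theta_j-\theta}\,d\theta.$$
Each factor in the product has modulus at most $1/3$. By (11), the norm of the left side is at most $3^{-D}2^{D/4}\le2^{-D}$.

Fix the random choice of channels. In a one-way scheme, this choice is independent of $(J,w)$, and the reports are independent given $(J,w)$. So the transcripts under $P^+$ and $P^-$ have total variation distance at most $m2^{-D}/2$, on average over $(J,w)$. An accurate scheme needs distance at least $1/3$ whenever $|J|\ge n/4$, an event of probability at least $1/2$. Thus $m\ge2^D/3$.

*Upper bound.* We use erasure, as in [6, 16, 17], and include the estimator for completeness. Put $b=\max\{k-1,\lceil6\sqrt{n\ell}\rceil\}$. If $b\ge k$, then $b=O(\Phi)$.

We first construct a $b$-bit message. If $b\ge n+1$, it is the whole record. Otherwise the miner selects each of the $n+1$ attributes independently with probability $\rho=b/(8(n+1))$. The message consists of their values.

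If a record violates $j$ literals of a conjunction, the number $i$ of visible violations is binomial with parameters $j$ and $\rho$. Put $\omega=2\ln(8/\alpha)$ and
$$g(i)=\mathrm{Re}\,\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,\zeta=1/(2\rho)}\Big(1-\frac1{\rho\zeta}\Big)^i\frac{e^{\omega(\zeta-1)}}{\zeta(\zeta-1)}\,d\zeta.$$
The power has modulus 1 on this line. Hence $|g|\le B:=(8/\alpha)^{1/\rho}$, and $\ln B\le24n\ell/b=O(\Phi)$.

Taking the expectation replaces the power by $(1-1/\zeta)^j$. Move the line to $\mathrm{Re}\,\zeta=1/2$. The residue at 1 is $\mathbf 1[j=0]$, and the remaining integral is at most $e^{-\omega/2}=\alpha/8$. If more than $b$ attributes are selected, we use the estimate 0. This has probability at most $(e/8)^b\le e^{-b}$, and it adds bias at most $Be^{-b}\le\alpha/8$.

If $b<k$, send the message as in Section 4.2. If $b\ge k$, the miner guesses the message uniformly. The provider sends a bit $z$ saying whether the guess is right, flipped with probability $1/3$. Multiplying the estimate for the guessed message by $2^b(3z-1)$ restores its expectation.

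In every case the estimates are bounded by $e^{O(\Phi)}$ and have bias at most $\alpha/4$. Since $\Phi\ge\ell$, Hoeffding's inequality shows that $ne^{O(\Phi)}$ providers estimate all $3^{n+1}$ conjunctions to within $\alpha/2$. □

Table 1 summarizes the two theorems.

**Table 1: Number of Providers for a Fixed Error $\alpha\le1/100$**

| $R=n/k$ | Every one-way scheme | Our scheme |
|---|---|---|
| $(\ln n)^a$, fixed $a>1$ | $\exp(\Omega((\ln n)^a))$ | $n^{O(1)}$ |
| $\exp((\ln n)^{1/6})$ | $\exp(\Omega(e^{(\ln n)^{1/6}}))$ | $n^{O(1)}$ |
| $n^\delta$, small fixed $\delta$ | $\exp(\Omega(n^\delta))$ | $\exp(n^{O(\delta^{6/5})})$ |

## 7. IMPLEMENTATION

Our bounds count providers and the bits they disclose. They do not bound computation or the length of the guidance. Algorithm 1 stores a distribution on $2^{n+1}$ records, and we have no efficient way to minimize (1). The constants are large, and we have not run experiments. Theorem 5.1 should therefore be read as a statement about how little disclosure suffices.

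## 8. FINAL REMARKS

For a fixed small error and polynomially many providers, the least disclosure level of a one-way scheme is $\Theta(n/\log n)$. Guidance reduces it to at most $\lceil n/\exp((\ln n)^{1/6})\rceil$, for every distribution. This establishes, in the worst case, the advantage of two-way communication that [23] proposed.

We have no matching lower bound for guided schemes. It remains open whether polynomially many providers can each disclose only $n^{1-\Omega(1)}$ bits, and whether comparable guidance can be computed efficiently.
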